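\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathcal{T}}
\def\I#1{{\mathbf{1}}_{#1}}
\title{The Far Lower Tail of a Sum of Independent Bounded Random Variables:\\ an Optimal Bound and a Devil's Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We find the exact supremum of $\P(S\le t)$ over sums $S$ of arbitrarily many independent $[0,1]$-valued random variables with $\E S=\lambda$, when $t$ has fractional part at most $1-\eta$ and $\lambda\ge C(\eta)(t+1)$.
In this range a shifted Poisson law is extremal, as in Dance's inequality for $t=1$, until the fractional part reaches about $0.7968$. After that a law with two jump sizes takes over.
For large $\lambda$, the optimal bound has at least of order $k^2$ corners between the integers $k$ and $k+1$. Its normalised limit, as $k\to\infty$ with $\lambda/k$ tending to a large constant, is a devil's staircase.
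\end{abstract}

\section{Introduction}
Tail bounds for sums of independent bounded random variables are used everywhere, yet the best possible bound is known in few cases. For $\lambda>t\ge0$ let
\begin{align*}
D(t,\lambda):=\sup\P(S\le t),
\end{align*}
where $S=\sum_{i=1}^nX_i$ ranges over sums of any number of independent $[0,1]$-valued random variables with $\E S=\lambda$. The summands need not be identically distributed. Dance~\cite{Dance} proved that
\begin{align}
\label{dance}
D(1,\lambda)=\max\{1+\lambda,e\}e^{-\lambda},
\end{align}
where the two terms come from a Poisson law and a shifted Poisson law. We ask how far a formula of this kind extends to other thresholds.

Throughout, $t=k+\theta$ with $k=\lfloor t\rfloor$. The variables $N_\alpha$ and $N'_\gamma$ are independent and Poisson with means $\alpha$ and $\gamma$, and $\Phi_\alpha(j):=\P(N_\alpha\le j)$. Let $\theta_*=0.7968\dots$ be the positive root of $e^{-2\theta}=1-\theta$.

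\begin{theorem}
\label{main}
For every $\eta>0$ there is a constant $C(\eta)$ such that, if $\theta\le1-\eta$ and $\lambda\ge C(\eta)(t+1)$, then
\begin{align}
\label{formula}
D(t,\lambda)=\max\P\left(N_\alpha+c(N'_\gamma-1)\le k\right),
\end{align}
where the maximum is over $0\le c\le\theta$ and $\alpha,\gamma\ge0$ with $\alpha+c(\gamma-1)=\lambda-\theta$.

Moreover, as $\lambda/(t+1)\to\infty$, uniformly over $t$ with $\theta\le1-\eta$,
\begin{align}
\label{asymptotic}
D(t,\lambda)=(\kappa(\theta)+o(1))\Phi_\lambda(k),\qquad
\kappa(\theta):=\max\left\{e^\theta,\frac{e^{-\theta}}{1-\theta}\right\},
\end{align}
and~(\ref{formula}) has a maximiser for which one of the following holds:
\begin{enumerate}
\item[(A)] $\theta\le\theta_*+o(1)$ and $c=\gamma=0$;
\item[(B)] $\theta\ge\theta_*-o(1)$, $c=\theta-o(1)$ and $\gamma=\theta/(1-\theta)+o(1)$.
\end{enumerate}
\end{theorem}

The probability in~(\ref{formula}) is $\P(S\le t)$ for
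\begin{align}
\label{extremal}
S=(\theta-c)+N_\alpha+cN'_\gamma ,
\end{align}
which is a limit of admissible sums. In case (A) the optimal bound is $\Phi_{\lambda-\theta}(k)$, the natural extension of~(\ref{dance}).

Case (B) behaves differently. Raising $c$ helps, because it lowers $\alpha$. But when $c$ passes a fraction $l/q$ with $l\le k$, the outcome $(N_\alpha,N'_\gamma)=(k-l,q+1)$ leaves the event. So for $\theta$ just above $l/q$, it is better to hold $c$ at $l/q$ and put the surplus into the shift. We derive two consequences, which rule out a piecewise analytic formula for $D$ with a bounded number of pieces between consecutive integers.
\begin{itemize}
\item For each $k$ and all large $\lambda$, the function $D(\cdot,\lambda)$ has corners in $(k,k+1)$ at a set of about $3k^2/(4\pi^2)$ rational points (Corollary~\ref{corners}).
\item For large $\rho$, the ratio $D(k+\theta,\rho k+\theta)/\Phi_{\rho k}(k)$ converges on $[0,1-\eta]$ as $k\to\infty$. If $\eta\le1/5$, the limit is a continuous non-constant function that is flat just to the right of every rational (Corollary~\ref{staircase}).
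\end{itemize}

In this setting, Hoeffding's inequality~\cite{H63} gives $D(t,\lambda)\le e^{t-\lambda}(\lambda/t)^t$. Letting $n\to\infty$ in Theorem~1.2 of Bentkus~\cite{Bentkus} gives
\begin{align*}
D(t,\lambda)\le e\,\Phi_\lambda(k)^{1-\theta}\Phi_\lambda(k+1)^\theta ,
\end{align*}
which by~(\ref{asymptotic}) is too large by a factor of order $(\lambda/(k+1))^\theta$. The underlying comparison of convex moments, developed further for left tails by Pinelis~\cite{Pinelis}, gives the bound
\begin{align*}
\inf_{x>t}\frac{\E(x-N_\lambda)_+}{x-t}=\frac{1+o(1)}{1-\theta}\,\Phi_\lambda(k).
\end{align*}
This has the right order, but its constant exceeds $\kappa(\theta)$ whenever $\theta>0$.

Several neighbouring problems have been solved exactly. Ling~\cite{Ling} proved Samuels' conjecture, and Chi, Sun and Wang~\cite{CSW} proved its analogue for identically distributed variables. In both, the summands are bounded on one side only. Storopoli~\cite{Storopoli} treats adapted $[0,1]$-valued summands at all real thresholds, where the supremum already exceeds $D$ at $t=1$, $\lambda=2$.

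The closest work to case (B) is that of Meester~\cite{Meester}, who solved the problem for two identically distributed summands. He found an extremal law on $\{0,t,1\}$ for some $t\in[4/5,1)$, and conjectured a list of two- and three-point extremal laws for any number of such summands. Our condition~(\ref{lagrange}) is the Poisson form of his Lagrange condition. From Dance we take the merging step in Lemma~\ref{exist} and the inequality~(\ref{dance}) itself.

We do not compute $C(\eta)$, and we do not determine $D(t,\lambda)$ outside the range of Theorem~\ref{main}.

\section{Proof of Theorem~\ref{main}}
We first define a family $\T$ of random sums in which the supremum is attained (Lemma~\ref{exist}). Lemmas~\ref{estimates} and~\ref{dichotomy} show that a maximiser is close to one of two laws. Lemmas~\ref{caseA}, \ref{caseB} and~\ref{onesize} turn this into an exact statement.

Family $\T$ consists of the sums of independent terms
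\begin{align}
\label{family}
S=a+\sum_iw_iB_i+\Pi_\nu .
\end{align}
Here $a\ge0$ is the \emph{shift} and $w_i\in(0,1]$. The $B_i$ are at most countably many Bernoulli variables, with means $p_i\in(0,1)$ and $\sum p_i<\infty$. The term $\Pi_\nu$ is the sum of the points of a Poisson process with finite intensity $\nu$ on $(0,1]$.

The \emph{jumps} of $S$ are the Poisson points and the $w_i$ with $B_i=1$. They have intensity $\mu:=\nu+\sum p_i\delta_{w_i}$. The \emph{defect} of a jump $w$ is $1-w$. We call $S$ \emph{reduced} if almost surely any two of its jumps add up to at least $1$. In that case at most one jump is below $1/2$, and $\nu$ is carried by $[1/2,1]$.

\begin{lemma}
\label{exist}
Every $S\in\T$ with $\E S\ge\lambda$ has $\P(S\le t)\le D(t,\lambda)$. Equality holds for some reduced $S\in\T$ with $\E S=\lambda$.
\end{lemma}

\begin{proof}
Each $S\in\T$ is a limit in total variation of finite sums of independent $[0,1]$-valued variables whose means tend to $\E S$. Such a mean can be raised to $\lambda$ by adding a Bernoulli variable of vanishing mean, or lowered to $\lambda$ by scaling. This proves the first claim.

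Every law on $[0,1]$ is a mixture of laws with the same mean and at most two atoms~\cite{MR}. So in the definition of $D$ we may take $S=a+\sum_{i\le n}w_iB_i$. If $w_i+w_j\le1$ with $i\ne j$, then, as in~\cite{Dance}, we treat $w_iB_i+w_jB_j$ as one summand and reduce it to two atoms again. This lowers the number of Bernoulli terms. Hence there is a maximising sequence of reduced sums, and these satisfy $\sum p_i\le2\lambda+1$.

Order the terms by decreasing $p_i$, padding with $(w_i,p_i)=(1,0)$. Pass to a subsequence along which $a$ and every $(w_i,p_i)$ converge, and $\sum p_i\delta_{w_i}$ converges weakly to some $\mu$. We have $p_i\le(2\lambda+1)/i$. So by the law of small numbers, the jumps converge in distribution to those of~(\ref{family}), with the limiting parameters and $\nu=\mu-\sum p_i\delta_{w_i}$. Constant terms are absorbed into $a$. The limit has mean $\lambda$. It is reduced and satisfies $\P(S\le t)\ge D(t,\lambda)$, since both events concerned are closed.
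\end{proof}

We use three standard facts. First, if $Z\ge0$ is independent of $N_\alpha$ and $V\subset(-\infty,t]$ is a Borel set, then
\begin{align}
\label{shift}
\alpha\P(N_\alpha+Z+1\in V)=\E[N_\alpha;\,N_\alpha+Z\in V]\le k\,\P(N_\alpha+Z\in V).
\end{align}
In particular $\Phi_\alpha(j-1)\le(k/\alpha)\Phi_\alpha(j)$ for $j\le k$. Also, if $\P(Z\le t)>0$, then
\begin{align}
\label{slope}
-1\le\frac{\partial}{\partial\alpha}\log\P(N_\alpha+Z\le t)\le-1+\frac k\alpha .
\end{align}

Second, Hoeffding~\cite[Theorem 4]{H56} showed that if $M$ is a sum of $n$ independent Bernoulli variables and $j\le\E M-1$ is an integer, then $\P(M\le j)$ is at most the corresponding probability for the binomial law with the same $n$ and mean. Padding with zeros and taking limits shows that the number $M$ of jumps of any sum in $\T$ satisfies
\begin{align}
\label{hoeffding}
\P(M\le j)\le\Phi_{\E M}(j)\qquad\text{for integers }j<\E M-1 .
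\end{align}

Third, the Mecke formula~\cite[Theorem 4.1]{LP} and independence give, for $f\ge0$,
\begin{align}
\label{mecke}
\E\sum_{\text{jumps }w}f(w,S-w)=\int\E f(w,S)\,\nu(dw)+\sum_ip_i\,\E f(w_i,S-w_iB_i).
\end{align}

For the rest of this section we fix $\eta\le1/2$, and consider a sequence of pairs $(t,\lambda)$ with
\begin{align*}
\theta\le1-\eta\qquad\text{and}\qquad r:=(t+1)/\lambda\to0 .
\end{align*}
Statements refer to all sufficiently late terms, and implied constants may depend on $\eta$. Put $F:=D(t,\lambda)$ and $\Phi:=\Phi_\lambda(k)$. By~(\ref{slope}), $\Phi_{\lambda-x}(k)=(e^x+o(1))\Phi$ for bounded $x$. Now take~(\ref{extremal}) with $c=0$, and then with $c=\theta$ and $\gamma=\theta/(1-\theta)$, counting in the latter case only outcomes with $N'_\gamma\le1$. This gives
\begin{align}
\label{lower}
F\ge(\kappa(\theta)-o(1))\Phi .
\end{align}

For $R\in\T$ with zero shift, let $M$ be its number of jumps and $\Delta=M-R$ the sum of their defects, and put $m:=\E\Delta$. Let $Q$ be the sum, over ordered pairs of distinct jumps, of the product of their defects. If every defect is at most $\epsilon$, then
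\begin{align}
\label{Q}
Q\ge\Delta(\Delta-\epsilon).
\end{align}

\begin{lemma}
\label{estimates}
Let $T\in\T$ have mean $\lambda-O(1)$, shift $a$ and jump intensity $\mu$, and put $v:=a+\int\min\{w,1-w\}\,\mu(dw)$. Then
\begin{align}
\label{crude}
\P(T\le t)=O(e^{-v/2})\Phi,\qquad\P(T\le t-1)=O(r)\Phi .
\end{align}
If $R\in\T$ is reduced, with zero shift and mean $\lambda-O(1)$, then
\begin{gather}
\label{moments}
\begin{gathered}
\E[\Delta;R\le t]=O(m)\Phi,\qquad\E[\Delta;M\le k]=O(rm)\Phi,\\
\E[Q;R\le t]=O(rm^2)\Phi .
\end{gathered}
\end{gather}
\end{lemma}

\begin{proof}
Let $\lambda':=\E T$. Replace each $B_i$ by a Poisson variable of mean $p_i$, and $a$ by half a Poisson variable of mean $2a$. Then round each jump at random to a neighbouring point of $\{0,\frac12,1\}$, preserving its mean. Each step increases the expectation of convex functions, and the result has the law of $N_{\lambda'-v}+\frac12N'_{2v}$.

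We have $\lambda'\ge16k$ and $\Phi_{\lambda'-v}(l)\le e^v\Phi_{\lambda'}(l)$. So for integers $j\le k$ and $i\ge0$,
\begin{align*}
\E\left(j+1-\tfrac i2-N_{\lambda'-v}\right)_+\le\sum_{l\le j-\lfloor i/2\rfloor}\Phi_{\lambda'-v}(l)\le5e^v4^{-i}\Phi_{\lambda'}(j).
\end{align*}
Since $\E4^{-N'_{2v}}=e^{-3v/2}$, it follows that
\begin{align*}
\eta\,\P(T\le j+\theta)\le\E(j+1-T)_+\le5e^{-v/2}\Phi_{\lambda'}(j).
\end{align*}
Taking $j=k$ and $j=k-1$ gives~(\ref{crude}).

For~(\ref{moments}), apply~(\ref{mecke}) once for $\Delta$ and twice for $Q$. The jumps that remain form a sum in $\T$ of mean at least $\E R-2$, to which~(\ref{crude}) applies. In the first estimate this sum must be at most $t$. In the second it must be at most $t-1$, as it has at most $k-1$ jumps. In the third it must again be at most $t-1$, as the two removed jumps add up to at least $1$.
\end{proof}

From now on $S$ is a maximiser given by Lemma~\ref{exist}. By~(\ref{lower}) and~(\ref{crude}) it has $v=O(1)$. Since at most one jump is below $1/2$,
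\begin{align}
\label{bounded}
a=O(1),\qquad\int(1-w)\,\mu(dw)=O(1).
\end{align}
Put $b:=\theta-a$ and $\delta:=\sqrt r$, and call a jump \emph{small} if it is at most $b+\delta$. Let $U$ be the number of small jumps and $u:=\E U$. Let $Y$ be $a$ plus the sum of the small jumps, and let $R:=S-Y$, which is independent of $(U,Y)$. The symbols $M,\Delta,m,Q$ refer to this $R$. Small jumps have defect at least $\eta/2$, so $u$, $\E Y$ and $m$ are bounded.

\begin{lemma}
\label{dichotomy}
We have $b\ge-\delta$. After passing to a subsequence, $F=(\kappa(\theta)+o(1))\Phi$, $m\to0$, and one of the following holds:
\begin{enumerate}
\item[(A)] $\theta\le\theta_*+o(1)$, $\P(U\ge2)\to0$ and $\E|Y-\theta|\to0$;
\item[(B)] $\theta\ge\theta_*-o(1)$, $a\to0$, $u=\theta/(1-\theta)+o(1)$ and $\E Y=\theta u+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The event $S\le t$ implies $\Delta\ge M-k-b$. Suppose that $b<-\delta$. Then this event forces one of three things: $M\le k-1$; or $M=k$ and $\Delta\ge\delta$; or $\Delta\ge1+\delta$, and hence $Q\ge\delta$. By Lemma~\ref{estimates} we get $F=o(\Phi)$, contradicting~(\ref{lower}).

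So $b\ge-\delta$. If $S\le t$ and $U\ge2$, then $R\le t-1$ because $S$ is reduced. If $S\le t$ and $M\ge k+1$, then $\Delta\ge1-b\ge\eta$. As every defect in $R$ is below $1-b-\delta$, this gives $Q\ge\eta\delta$ by~(\ref{Q}). Both events have probability $o(\Phi)$ by Lemma~\ref{estimates}. Since $\E M=\lambda-\E Y+m$, inequality~(\ref{hoeffding}) gives
\begin{align}
\label{approx}
F\le\P(U\le1)\P(M\le k)+o(\Phi)\le\left(\P(U\le1)e^{\E Y-m}+o(1)\right)\Phi .
\end{align}

Next, $\E Y\le\theta-b+(b+\delta)u$, and Dance's inequality~(\ref{dance}) gives
\begin{align*}
\P(U\le1)\le g(u):=\min\{1,\max\{1+u,e\}e^{-u}\}.
\end{align*}
Pass to a subsequence along which $\theta,b,u,m,\E Y$ and $\P(U\le1)$ converge. Their limits, denoted for the moment by the same symbols, satisfy $0\le b\le\theta<1$ and
\begin{align}
\label{chain}
\kappa(\theta)\le\P(U\le1)e^{\E Y-m}\le g(u)e^{\theta+b(u-1)} .
\end{align}

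If $u>e-1$, the right-hand side is at most $(1+u)e^{-(1-\theta)u}\le e^{-\theta}/(1-\theta)$. So equality holds throughout, which forces $b=\theta$, $u=\theta/(1-\theta)$, $m=0$ and $\E Y=\theta u$. Also $\theta>0$ and $e^\theta\le e^{-\theta}/(1-\theta)$, so $\theta\ge\theta_*$. This is case (B).

If $u\le e-1$, then $g(u)=e^{-(u-1)_+}$. The right-hand side of~(\ref{chain}) is then at most $e^\theta$, and strictly less if $u>1$. Again equality holds throughout, so $\theta\le\theta_*$, $\P(U\le1)=1$, $m=0$ and $\E Y=\theta$. Along the sequence, $(Y-\theta)_+\le\delta+U\I{U\ge2}$ and $\E U^2$ is bounded. Hence $\E(Y-\theta)_+\to0$, which gives case (A).
\end{proof}

\begin{lemma}
\label{caseA}
In case (A) we have $F=\Phi_{\lambda-\theta}(k)$.
\end{lemma}

\begin{proof}
We first define $X$ to be $a$ plus at most one Bernoulli term. If some $w_i<\eta/2$, we use that term. All other jumps then exceed $1-\eta/2$, so none of them is small. Otherwise we use the most probable small Bernoulli term, if there is one. Since $\P(U\ge2)\to0$, the other small jumps then have total intensity $o(1)$.

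Redefine $R:=S-X$, with the corresponding $M,\Delta,m,Q$. In both cases $X$ and $R$ are independent, every defect in $R$ is at most $1-\eta/2$, and
\begin{align*}
0\le X\le\theta+\tfrac12,\qquad\E|X-\theta|\to0,\qquad m\to0 .
\end{align*}

Suppose that $S\le t$ and $M\ge k+1$, so that $\Delta\ge1-\theta+X$. If $X\ge\theta-\eta/4$, then $Q\ge\eta/8$ by~(\ref{Q}). The event $X<\theta-\eta/4$ has probability $o(1)$ and is independent of $R$, and on it we still have $\Delta\ge\eta$. So~(\ref{moments}) gives
\begin{align*}
\P(S\le t,\,M\ge k+1)\le o(1)\,m\,\Phi .
\end{align*}

If $S\le t$ and $M=k$, then $X-\theta\le\Delta$. Therefore
\begin{align*}
\I{S\le t,\,M\le k}\le\left(1-2(X-\theta)_++2\Delta\right)\I{M\le k}+2(X-\theta)_+\I{M\le k-1}.
\end{align*}
Put $s:=\E(X-\theta)_+$. Taking expectations and using~(\ref{hoeffding}) and~(\ref{moments}), we obtain
\begin{align*}
F\le\left(1-2s+o(1)(s+m)\right)\Phi_{\E M}(k).
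\end{align*}
Finally $\E M\ge\lambda-\theta-s+m$, so~(\ref{slope}) yields
\begin{align*}
F\le e^{-(1-o(1))(s+m)}\Phi_{\lambda-\theta}(k)\le\Phi_{\lambda-\theta}(k).
\end{align*}
The sum $\theta+N_{\lambda-\theta}$ gives the reverse inequality.
\end{proof}

\begin{lemma}
\label{caseB}
In case (B) the sum $S$ has no Bernoulli terms, and $\nu$ is carried by $[1/2,b]\cup\{1\}$. There is also a number $\beta=(1-o(1))F$ such that
\begin{align}
\label{lagrange}
I(x):=\P(t-x<S\le t)\ge\beta x\quad\text{for }0\le x\le1,
\end{align}
with equality for $\nu$-almost every $x$.
\end{lemma}

\begin{proof}
\emph{No Bernoulli terms.} Suppose that $S=S'+wB$, where $B$ has mean $p\in(0,1)$, and let $G_j:=\P(S'+jw\le t)$. Replace $B$ by a Bernoulli variable of mean $p-s$ plus an independent Poisson variable of mean $s$. The derivative of $\P(S\le t)$ at $s=0$ is $p(G_0-2G_1+G_2)$, and it cannot be positive. Hence $G_0\le2G_1$, and so $F\le(2-p)G_1$.

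Let $U',R',M'$ be $U,R,M$ with the term $wB$ deleted. If $S'+w\le t$ and $U'\ge1$, then $R'\le t-1$ because $S$ is reduced. So the argument for~(\ref{approx}) gives
\begin{align*}
G_1\le\P(U'=0)\P(M'\le k)+o(\Phi)\le\left(e^{p-u+\theta u}+o(1)\right)\Phi .
\end{align*}
Here we used $\P(U'=0)\le e^{-\E U'}$, and that the deletion lowers exactly one of $\E U$ and $\E M$, by $p$. But $F=((1+u)e^{-u+\theta u}+o(1))\Phi$. Thus $1+u\le(2-p)e^p+o(1)\le e+o(1)$, whereas $u>3$ in case (B). So $S=a+\Pi_\nu$.

\emph{The first-order condition.} For $x\in(0,1]$, replace $\nu$ by $(1-s)\nu+s(\lambda-a)x^{-1}\delta_x$, which preserves the mean. The derivative of $\P(S\le t)$ at $s=0$ is $\int I\,d\nu-(\lambda-a)I(x)/x$, and it cannot be positive. This is~(\ref{lagrange}) with $\beta:=\int I\,d\nu/(\lambda-a)$. Equality holds almost everywhere because $\int(I(x)-\beta x)\,\nu(dx)=0$.

\emph{Most jumps equal $1$.} Put $\alpha:=\nu(\{1\})$ and $\gamma:=\nu([1/2,1))$. In the rest of this proof, $M$ and $\Delta$ refer to all the jumps of $S$. Let $\epsilon_0:=(1-b)/(k+1)$, and for small $s>0$ replace each defect $\epsilon$ by $(\epsilon+s(\epsilon-\epsilon_0))_+$.

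This preserves the event $S\le t$. If $M\le k$, the event holds automatically, since $a\le\theta$. If $M\ge k+1$, the event implies $\Delta\ge M-k-b\ge M\epsilon_0$, so the replacement does not decrease $\Delta$.

The replacement therefore cannot raise the mean, since we could then scale down the intensity and strictly increase $\P(S\le t)$. Differentiating the mean at $s=0$ gives $\gamma\epsilon_0\le\int(1-w)\,\nu(dw)$. By~(\ref{bounded}), $\gamma=O(k+1)$, and so $\alpha\ge\lambda/2$. Now~(\ref{shift}) gives
\begin{align}
\label{shift2}
\P(S+1\in V)\le2r\,\P(S\in V)\qquad\text{for }V\subset(-\infty,t].
\end{align}
In particular $\beta=I(1)=(1-O(r))F$.

\emph{The other jumps are at most $b$.} Let $x=1-\epsilon\in[1/2,1)$ satisfy $I(x)=\beta x$. The event $\mathcal E:=\{t-1<S\le t-x\}$ has probability $I(1)-I(x)=\beta\epsilon>0$. For $\nu$-almost every $w$ we have $w\ge\epsilon$, and~(\ref{shift2}) and~(\ref{lagrange}) give
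\begin{align*}
\P(t-1<S+w\le t-x)\le2r\,(I(w)-I(w-\epsilon))\le2r\beta\epsilon .
\end{align*}
By~(\ref{mecke}), the intensity of the jumps conditional on $\mathcal E$ is therefore at most $2r\nu$.

On $\mathcal E$ we have $M\ge k$, and hence $\Delta\ge x-b$. It follows that $x-b\le\E[\Delta\mid\mathcal E]=O(r)$. Thus almost every jump other than $1$ has defect at least $\eta/2$, and~(\ref{bounded}) gives $\gamma=O(1)$. If $x>b$, then $\mathcal E$ forces at least one jump other than $1$. This would give $1\le2r\gamma$, which is false.
\end{proof}

In case (B) the small jumps are now exactly the jumps other than $1$. So $\gamma=u$, $\alpha=\lambda-O(1)$, and
\begin{align*}
S=(\theta-b)+N+\sum_{i=1}^{N'}(b-\xi_i).
\end{align*}
Here $N=N_\alpha$ and $N'=N'_\gamma$, and the $\xi_i$ are independent copies of a variable $\xi\in[0,b-1/2]$. The last lemma rests on the fact that lowering jumps at random costs more mean than lowering them all equally and raising the shift.

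\begin{lemma}
\label{onesize}
In case (B) we have $\xi=0$ almost surely.
\end{lemma}

\begin{proof}
Suppose that $d:=\operatorname{ess\,sup}\xi>0$. Choose $z\in(d/2,d]$ with $I(b-z)=\beta(b-z)$. For $0\le z'<z$, condition~(\ref{lagrange}) gives
\begin{align}
\label{window}
\beta(z-z')\le I(b-z')-I(b-z)=\P\Big(z'<N-k+\sum_{i=1}^{N'}(b-\xi_i)\le z\Big).
\end{align}
Since $z<1/2$, this event requires $N'\ge1$, and hence $N\le k-1$. Taking $z'=0$ shows that $d=O(r)$.

\emph{Only one fraction matters.} Put $J:=d^{-1/3}$. Since $\gamma$ is bounded and $d\to0$,
\begin{align}
\label{negligible}
\P(N\le k,\,N'>J)\le d^5F .
\end{align}
Distinct fractions with denominators at most $J$ differ by at least $J^{-2}>2d$. So at most one of them lies in $[b-2d,b)$.

On the event in~(\ref{window}), write $q=N'$ and $l=k-N$. Then $z'<qb-l\le(q+1)d$, so $l/q\in[b-2d,b)$. Take $z'=z/2$. As $\beta z/2>d^5F$, the event contains an outcome with $q\le J$. So the fraction exists. Call it $c=b-s$, and note that
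\begin{align*}
d^2\le\frac d{4J}\le s\le2d .
\end{align*}

If $q\ge1$ and $qc$ is an integer, then $1-c\ge1/q$, so $(q+1)/q\le\omega:=2-c$. Since $c=\theta-o(1)$ and $\gamma=\theta/(1-\theta)+o(1)$,
\begin{align}
\label{gap}
\gamma-(\gamma-1)\omega=2(1-\theta)+o(1)\ge\eta .
\end{align}

\emph{Comparison with constant jumps.} Let $\psi(x):=\P(N+x(N'-1)\le k)$. Then
\begin{align}
\label{A}
A:=\psi(c)-\psi(b)\ge\sum_{q\ge1,\ qc\in\mathbb Z}\P(N=k-qc)\,\P(N'=q+1).
\end{align}
Consider an outcome with $S\le t$ but $N+b(N'-1)>k$, and now write $q=N'-1$ and $l=k-N$. Then $0<qb-l\le\sum_{i\le q+1}\xi_i$, which forces $q\ge1$ and $l/q\in[b-2d,b)$. If $N'\le J$, we must have $l/q=c$ and $\sum_{i\le q+1}\xi_i\ge qs$. By Markov's inequality, the last condition has probability at most $y:=\min\{1,\omega\E\xi/s\}$. Hence
\begin{align}
\label{mixture}
F\le\psi(b)+yA+d^5F=(1-y)\psi(b)+y\psi(c)+d^5F .
\end{align}

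For $x\in\{b,c\}$, the sum $\theta-x+N_{\alpha'}+xN'$ has mean $\lambda$ when $\alpha'=\alpha+(\gamma-1)(b-x)-\gamma\E\xi$. It is at most $t$ with probability at most $F$, so~(\ref{slope}) gives
\begin{align}
\label{compare}
\psi(x)\le\left(1+(\gamma-1+o(1))(b-x)-(\gamma-o(1))\E\xi\right)F .
\end{align}
Insert this into~(\ref{mixture}), and use $ys\le\omega\E\xi$ and~(\ref{gap}). We find that $\E\xi=O(d^5)$, and so $y=o(1)$. Inequality~(\ref{mixture}) also says that $(1-y)A\le\psi(c)-F+d^5F$. By~(\ref{compare}), therefore,
\begin{align}
\label{Abound}
A\le(\gamma-1+o(1))\,sF .
\end{align}

\emph{The contradiction.} Apply~(\ref{window}) with $z'=0$. An outcome with $N'=q\le J$ must have $N=k-qc$ and $z+\sum_{i\le q}\xi_i\ge qs$. The last condition has probability at most $(z+J\E\xi)/(qs)$. Also $\P(N'=q)=\frac{q+1}\gamma\P(N'=q+1)$. So~(\ref{negligible}), (\ref{A}) and~(\ref{Abound}) give
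\begin{align*}
\beta z\le d^5F+\frac{\omega A}{\gamma s}\,(z+J\E\xi)\le\left(\frac{(\gamma-1)\omega}\gamma+o(1)\right)zF .
\end{align*}
Since $\beta=(1-o(1))F$ and $\gamma$ is bounded, this contradicts~(\ref{gap}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{exist}, every probability on the right of~(\ref{formula}) is at most $D(t,\lambda)$. Take any sequence with $\theta\le1-\eta$ and $r\to0$. By Lemma~\ref{dichotomy}, it has a subsequence that satisfies~(\ref{asymptotic}) and falls under case (A) or case (B).

In case (A), Lemma~\ref{caseA} gives equality in~(\ref{formula}) with $c=\gamma=0$. In case (B), Lemmas~\ref{caseB} and~\ref{onesize} give equality with $c=b=\theta-o(1)$ and $\gamma=u=\theta/(1-\theta)+o(1)$. So no assertion of the theorem can fail along a sequence with $r\to0$. This gives both the constant $C(\eta)$ and the uniformity.
\end{proof}

\section{Application}
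We now use Theorem~\ref{main} to bound from below the complexity of the optimal inequality as a function of the threshold.

\begin{corollary}
\label{corners}
Fix $k$ and let $\lambda$ be sufficiently large. Then $D(\cdot,\lambda)$ is not differentiable at $k+l/q$, for any positive integers $l\le k$ and $q$ with $4/5\le l/q<1$. The number of these points is asymptotic to $3k^2/(4\pi^2)$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Put $x:=l/q$ and $t:=k+x$, and apply Theorem~\ref{main} with $\eta=1/(k+2)$. We have $\theta_*<x<1-\eta$. So for large $\lambda$, every threshold near $t$ has a maximiser with $3\le\gamma\le2/\eta$ and with $c$ close to $x$. Let $s>0$ be small.

Take such a maximiser at $t-s$, so that $c\le x-s$. Only finitely many fractions above $1/2$ have numerator at most $k$, so we may assume that none lies in $[c,x)$. Raising $c$ to $x$ then leaves the set of outcomes in~(\ref{formula}) unchanged. If we also raise the threshold to $t$, then $\alpha$ falls by $s+(\gamma-1)(x-c)\ge3s$. By~(\ref{slope}),
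\begin{align*}
D(t,\lambda)\ge e^{2s}D(t-s,\lambda).
\end{align*}

Now take such a maximiser at $t+s$, and suppose that $c>x$. Lowering $c$ to $x$ raises $\alpha$ by $O(s)$. It also gains the outcome $(k-l,q+1)$, whose probability is bounded below independently of $s$. For small $s$ this contradicts maximality, so $c\le x$. Then $(\alpha+s,c,\gamma)$ is admissible at $t$, and
\begin{align*}
D(t+s,\lambda)\le e^sD(t,\lambda).
\end{align*}
A derivative of $\log D(\cdot,\lambda)$ at $t$ would thus be both at least $2$ and at most $1$.

The points correspond to the coprime pairs $(l,q-l)$ in a triangle of area $k^2/8$, and coprime pairs have density $6/\pi^2$.
\end{proof}

In the next result, the denominator is the probability attained by the shifted Poisson variable $\theta+N_{\rho k}$.

\begin{corollary}
\label{staircase}
Fix $0<\eta\le1/5$ and let $\rho$ be sufficiently large. For $0\le\theta\le1-\eta$, the limit
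\begin{align*}
K_\rho(\theta):=\lim_{k\to\infty}\frac{D(k+\theta,\rho k+\theta)}{\Phi_{\rho k}(k)}
\end{align*}
exists and equals the supremum, over $0\le c\le\theta$ and $0\le\gamma\le2/\eta$, of
\begin{align*}
H(c,\gamma):=e^{(1-1/\rho)c(\gamma-1)}\,\E\rho^{-\lceil c(N'_\gamma-1)\rceil}.
\end{align*}
The function $K_\rho$ is non-decreasing, Lipschitz and not constant. For every rational $x\in[0,1-\eta)$, it is constant on some interval $[x,x+\epsilon]$ with $\epsilon>0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, we may restrict~(\ref{formula}) to $\gamma\le\Gamma:=2/\eta$. The probability there equals $\E\Phi_\alpha(k-\lceil c(N'_\gamma-1)\rceil)$, with $\alpha=\rho k-c(\gamma-1)$. For each integer $l\ge0$, uniformly for bounded $z$,
\begin{align*}
\frac{\Phi_{\rho k-z}(k-l)}{\Phi_{\rho k}(k)}\to\rho^{-l}e^{(1-1/\rho)z},
\end{align*}
because both Poisson sums are asymptotic to their last term divided by $1-1/\rho$. These ratios are at most $e^{|z|}$. So the normalised probability converges to $H(c,\gamma)$ uniformly in $c$ and $\gamma$, which proves the formula for $K_\rho$.

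The expectation in $H$ is at most $1$ and is non-increasing in $c$. Hence $K_\rho(\theta)\le K_\rho(\theta+s)\le e^{\Gamma s}K_\rho(\theta)$ for $s\ge0$, so $K_\rho$ is non-decreasing and Lipschitz. It is not constant, since $K_\rho(0)=1$, while for large $\rho$
\begin{align*}
K_\rho(4/5)\ge H(4/5,4)\ge5e^{-8/5-12/(5\rho)}>1 .
\end{align*}

Finally let $x=l/q$. If $\gamma\le1$, then $H(c,\gamma)$ is non-increasing in $c$. If $1\le\gamma\le\Gamma$, then as soon as $c$ exceeds $x$, the term $N'_\gamma=q+1$ lowers the expectation by at least
\begin{align*}
\zeta:=(\rho^{-l}-\rho^{-l-1})\min_{1\le\gamma\le\Gamma}\P(N'_\gamma=q+1)>0 .
\end{align*}
So $H(x+s,\gamma)\le e^{\Gamma s}(1-\zeta)H(x,\gamma)\le H(x,\gamma)$ for all sufficiently small $s>0$, uniformly in $\gamma$. Thus $K_\rho(x+s)=K_\rho(x)$ for these $s$.
\end{proof}

The steps of $K_\rho$ are dense, so it is constant on any interval on which it is analytic. Since it is continuous and not constant, it is not piecewise analytic. All of its growth takes place on a nowhere dense set of positive measure.

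\begin{thebibliography}{99}
\bibitem{Bentkus} V. Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.} 32 (2004), 1650--1673.
\bibitem{CSW} C. Chi, S. Sun and Y. Wang. A proof of the Erd\H{o}s matching conjecture for large matchings via sharp tail probability for sums of i.i.d.\ nonnegative random variables. arXiv:2610.16203 (2026).
\bibitem{Dance} C. R. Dance. An inequality for the sum of independent bounded random variables. arXiv:1210.6484 (2012).
\bibitem{H56} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27 (1956), 713--721.
\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press (2017).
\bibitem{Ling} Z. Ling. On Samuels' conjecture. arXiv:2608.18392 (2026).
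\bibitem{Meester} L. E. Meester. Extremal distributions for tail probabilities of sums of iid random variables on $[0,1]$. arXiv:0808.1669 (2008).
\bibitem{MR} H. P. Mulholland and C. A. Rogers. Representation theorems for distribution functions. \emph{Proc. London Math. Soc.} (3) 8 (1958), 177--223.
\bibitem{Pinelis} I. Pinelis. Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. \emph{Electron. J. Probab.} 21 (2016); arXiv:1503.06482.
\bibitem{Storopoli} J. Storopoli. Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035 (2026).
\end{thebibliography}
\end{document}
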